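\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,latexsym}

\newcommand{\CC}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\em Proof.~}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A short proof of the connection between balanced realizations
of all-pass systems and the tangential Schur algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A step of the tangential Schur algorithm is a linear fractional
transformation, given by a $J$-inner function of degree one that is
analytic on the closed unit disk. Hanzon, Olivi and Peeters determined
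which of these steps can be performed on balanced realizations by
multiplication with two unitary matrices, and they found these matrices
explicitly. In this paper a short, self-contained proof of their theorem is
given. The explicit formulas are verified by eliminating one variable from
four scalar equations. All other steps are excluded by comparing the
determinants of two realization matrices of a first-order system. The
scalar and multivariable cases are covered by the same argument.
\end{abstract}

\section{Introduction}

Discrete-time stable all-pass (or lossless) systems of a given order can be
parametrized by the tangential Schur algorithm, see \cite{ABG}. The order
is raised one step at a time by a linear fractional transformation
$\cT_\Theta$, where $\Theta$ is a $J$-inner function of degree one,
analytic on the closed unit disk. The interpolation data of the step fix
$\Theta$ up to a constant $J$-unitary factor on the right.

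The same systems can also be built in state-space form, since their
balanced realization matrices are unitary. One borders such a matrix $R$
and multiplies it by two unitary matrices, to obtain
$\diag(V,I)\diag(1,R)\diag(U^*,I)$. The induced mapping on transfer
functions is denoted by $\cF_{U,V}$. Hanzon and Peeters \cite{HP} related
this recursion to the Schur parameters in the scalar case. For
multivariable systems, the main theorem of Hanzon, Olivi and Peeters
\cite[Thm.~6.4]{HOP} identifies the right factors for which $\cT_\Theta$ is
a mapping $\cF_{U,V}$, and supplies $U$ and $V$.

The proof in \cite{HOP} first converts a general mapping $\cF_{U,V}$ into a
transformation $\cT_\Phi$ by partitioned inversion, after a degenerate case
has been ruled out. Two uniqueness lemmas, the second with an exception for
scalar systems, then lead to $\Phi=\rho\Theta$ with $|\rho|=1$. Finally the
unknown right factor is written in polar form, and realizations of the
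para-Hermitian conjugates of $\Phi$ and $\Theta$ are computed and matched
block by block. Marmorat and Olivi \cite[Sects.~4--5]{MO} extended the
construction of $U$ and $V$ to steps of higher degree, again by partitioned
inversion and a comparison of realizations. A treatment of the classical
scalar algorithm by Redheffer coupling is given in \cite{FKK}.

In this paper the argument runs in the opposite order. We first verify the
explicit formulas, which turns out to be a $2\times2$ computation. Any
other solution differs from the explicit one by a constant $J$-unitary
matrix $M$. Evaluation at a constant unitary matrix $X$ then produces two
realizations of a single first-order system, and their determinants show
that $\det\cT_M(X)/\det X$ does not depend on $X$. This forces $M$ to be
block-diagonal. The determinant argument is the main new ingredient. With
it, the conversion of a general $\cF_{U,V}$, the degenerate case, both
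uniqueness lemmas, the polar form and the block matching all become
unnecessary. Only elementary linear algebra is used.

Section~\ref{prelim} contains the definitions and a known factorization of
$\Theta$, with a direct proof. Two lemmas on linear fractional
transformations follow in Section~\ref{linear}, and the main theorem is
stated and proved in Section~\ref{connection}. Section~\ref{converse},
which is not needed for the main theorem, recovers the companion result
\cite[Thm.~6.1]{HOP} by the same method.

\section{Preliminaries}
\label{prelim}

We keep the notation of \cite{HOP}. All matrices are complex, $p\geq1$, and
$J=\diag(I_p,-I_p)$. The four blocks of a partitioned matrix are numbered
$1,2,3,4$, row by row.

\medskip\noindent
\emph{Lossless and $J$-inner functions.}

\smallskip\noindent
A rational $p\times p$ function is \emph{lossless} if it is analytic for
$1\leq|z|\leq\infty$ and unitary for $|z|=1$. Constant unitary matrices are
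the simplest examples. A constant matrix $M$ is \emph{$J$-unitary} if
$M^*JM=J$; such matrices form a group. A rational $2p\times2p$ function
$\Theta$ is \emph{$J$-inner} if, away from its poles,
$J-\Theta(z)^*J\Theta(z)$ is positive semi-definite for $|z|<1$, zero for
$|z|=1$ and negative semi-definite for $|z|>1$. It is an \emph{elementary
$J$-inner factor} if moreover its McMillan degree is one. This means that
it has a single pole, which is simple and has a residue of rank one (for a
pole at infinity, the coefficient of $z$ has rank one).

\medskip\noindent
\emph{The two classes of mappings.}

\smallskip\noindent
For rational $\Theta$ and $G$, of sizes $2p\times2p$ and $p\times p$, put
\[
 \cT_\Theta(G)=(\Theta_3+\Theta_4G)(\Theta_1+\Theta_2G)^{-1}
\]
whenever the inverse exists as a rational matrix. Equivalently,
\begin{equation}
\label{graph}
 \cT_\Theta(G)=\widetilde G
 \quad\Longleftrightarrow\quad
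 \mat{I_p\\ \widetilde G}=\Theta\mat{I_p\\ G}L
 \quad\mbox{for some rational $p\times p$ matrix $L$.}
\end{equation}
Indeed, the first block row on the right says that $L$ is the required
inverse. It follows that $\cT_\Phi(\cT_\Psi(G))=\cT_{\Phi\Psi}(G)$ whenever
the left-hand side is defined.

For unitary $(p+1)\times(p+1)$ matrices $U,V$ and a proper rational
$p\times p$ function $G$, put
\begin{equation}
\label{FUV}
 \cF_{U,V}(G)=F_1+\frac{F_2F_3}{z-F_4},
 \qquad
 F=\mat{F_1&F_2\\ F_3&F_4}=V\mat{1&0\\ 0&G}U^*,
\end{equation}
where $F_4$ is scalar. Since $F_4$ is proper, $z-F_4$ is not the zero
function.

\medskip\noindent
\emph{Elementary factors.}

\smallskip\noindent
A triple $(u,v,w)\in\CC^p\times\CC^p\times\CC$ will be called
\emph{admissible} if $\|u\|=1$, $\|v\|<1$ and $|w|<1$. We then write
$v=r\nu$, with $r=\|v\|$ and $\nu$ a unit vector (arbitrary if $v=0$), and
\[
 c=\sqrt{1-r^2},\qquad d=\sqrt{1-|w|^2r^2},\qquad
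 \sigma=\sqrt{1-|w|^2},\qquad b_w(z)=\frac{z-w}{1-\overline wz}.
\]
The Halmos extension of a strict contraction $E$ is
\[
 H(E)=\mat{(I_p-EE^*)^{-1/2}&0\\ 0&(I_p-E^*E)^{-1/2}}
      \mat{I_p&E\\ E^*&I_p}.
\]
We only need $E=tu\nu^*$ with $|t|<1$. In that case $H(E)$ acts as
\begin{equation}
\label{halmos}
 \frac1{\sqrt{1-|t|^2}}\mat{1&t\\ \overline t&1}
 \quad\mbox{on the plane with basis}\quad \mat{u\\0},\ \mat{0\\ \nu},
\end{equation}
and as the identity on the orthogonal complement. In particular it is
$J$-unitary. Define
\begin{equation}
\label{thetahat}
 \widehat\Theta(u,v,w)=H(uv^*)\,S_{u,w}\,H(\overline wuv^*),
 \qquad
 S_{u,w}=\mat{I_p+(b_w-1)uu^*&0\\ 0&I_p}.
\end{equation}
The next lemma combines the classical description of elementary factors
\cite{Pot,Dym} with the factorization in \cite[Prop.~5.2]{HOP}. We include
a proof.

\begin{lemma}
\label{factor}
Every elementary $J$-inner factor $\Theta$ analytic on the closed unit disk
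can be written as $\widehat\Theta(u,v,w)M$, with $(u,v,w)$ admissible and
$M$ constant and $J$-unitary.
\end{lemma}
\begin{proof}
Let the pole of $\Theta$ be $1/\overline w$, with $|w|<1$ ($w=0$ for a pole
at infinity). As $b_w$ has the same pole, $\Theta=M_0+(b_w-1)N$ with
$M_0,N$ constant and $N$ of rank one. The matrix $M_0$ is $J$-unitary,
being the value of $\Theta$ at the point of the unit circle where $b_w=1$.
With $\Pi=NM_0^{-1}$, the function
\[
 \Theta M_0^{-1}=(I-\Pi)+b_w\Pi
\]
is therefore $J$-inner. Its $J$-unitarity on the circle is an identity of
Laurent polynomials in $b_w$, and the coefficient of $b_w$ gives
$(I-\Pi)^*J\Pi=0$. Thus $J\Pi=\Pi^*J\Pi$ is Hermitian. At $z=w$ we obtain
\[
 0\leq J-(I-\Pi)^*J(I-\Pi)=J\Pi.
\]
Since $\Pi$ has rank one, $\Pi=qq^*J$ for a nonzero vector $q$, and
$J\Pi=\Pi^*J\Pi$ gives $q^*Jq=1$. Dividing $q$ by the norm of its upper
half yields $u,v$ with $\|u\|=1$, $\|v\|<1$ and
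\[
 q=\frac1c\mat{u\\ v}=H\mat{u\\0},\qquad H=H(uv^*).
\]
From $H^*J=JH^{-1}$ we get $\Pi=H\diag(uu^*,0)H^{-1}$. Hence
$\Theta=HS_{u,w}H^{-1}M_0$, and we take
$M=H(\overline wuv^*)^{-1}H^{-1}M_0$.
\end{proof}

\section{Linear fractional transformations}
\label{linear}

The mapping $\cF_{U,V}$ describes a feedback connection, with equations
\begin{equation}
\label{network}
 \mat{e\\ x}=U\mat{s\\ f},\qquad \mat{y\\ zx}=V\mat{s\\ g}.
\end{equation}
Here $e,y,f,g$ are $p$-vectors, $s,x$ are scalars, and the loop is closed
by $g=Gf$. Reading such equations as a relation between $(e,y)$ and $(f,g)$
is the standard passage from a scattering to a chain-scattering
description; see \cite{Kimura}, and \cite{FKK} for the scalar Schur
algorithm.

\begin{lemma}
\label{chain}
Let $U,V$ be unitary and let $\Theta$ be a rational $2p\times2p$ matrix.
Suppose that every rational solution of \eqref{network} satisfies
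\begin{equation}
\label{chaineq}
 \mat{e\\ y}=\Theta\mat{f\\ g}.
\end{equation}
Then $\cT_\Theta(G)$ is defined and equal to $\cF_{U,V}(G)$ for every
proper rational $G$.
\end{lemma}
\begin{proof}
Let $\widetilde G=\cF_{U,V}(G)$, with $F$ as in \eqref{FUV}. Given
$e\in\CC^p$, set
\[
 x=\frac{F_3e}{z-F_4},\qquad y=\widetilde Ge,\qquad
 \mat{s\\ f}=U^*\mat{e\\ x},\qquad g=Gf.
\]
Then $V\mat{s\\ g}=F\mat{e\\ x}=\mat{y\\ zx}$, so \eqref{network} holds,
and therefore so does \eqref{chaineq}. Let $e$ run through the columns of
$I_p$. The resulting vectors $f$ are the columns of a matrix $L$ as in
\eqref{graph}.
\end{proof}

The second lemma recognizes the block-diagonal $J$-unitary matrices by
their effect on determinants. Its proof uses the rotation $X\mapsto tX$,
familiar from Cartan's linearity theorem for circular domains.

\begin{lemma}
\label{determinant}
Let $M$ be a constant $J$-unitary matrix.\\
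(i) For every unitary $X$, the matrix $\cT_M(X)$ is defined and unitary.\\
(ii) If there is a constant $\gamma$ with $\det\cT_M(X)=\gamma\det X$ for
all unitary $X$, then $M=\diag(P,Q)$ with $P$ and $Q$ unitary.
\end{lemma}
\begin{proof}
(i) The matrix $\mat{A\\ B}=M\mat{I_p\\ X}$ has full column rank, and
$A^*A-B^*B=I_p-X^*X=0$. So $A$ and $B$ have the same kernel, this kernel is
zero, and $BA^{-1}$ is unitary.

(ii) By (i), $\gamma\neq0$. Also $M_1$ is invertible, because
$M_1^*M_1=I_p+M_3^*M_3$. Applying the hypothesis to $tX$, with $|t|=1$,
gives the polynomial identity in $t$
\[
 \det(M_3+tM_4X)=\gamma\,t^p\,\det(XM_1)\,\det(I_p+tM_1^{-1}M_2X).
\]
The left-hand side has degree at most $p$, so the coefficient of $t^{p+1}$
yields $\tr(M_1^{-1}M_2X)=0$. The unitary matrices span $\CC^{p\times p}$,
whence $M_2=0$. Now $M^*JM=J$ gives in turn $M_4^*M_4=I_p$, $M_3=0$ and
$M_1^*M_1=I_p$.
\end{proof}

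\section{The connection between $\cT_\Theta$ and $\cF_{U,V}$}
\label{connection}

In our notation, the matrices which \cite{HOP} associates with an
admissible triple are
\begin{equation}
\label{UVhat}
 \widehat U=\mat{\frac{\sigma}{d}u&I_p-\left(1+\frac{wc}{d}\right)uu^*\\[1mm]
                 \frac{\overline wc}{d}&\frac{\sigma}{d}u^*},
 \qquad
 \widehat V=\mat{\frac{\sigma}{d}v&I_p-\left(1-\frac{c}{d}\right)\nu\nu^*\\[1mm]
                 \frac{c}{d}&-\frac{\sigma}{d}v^*}.
\end{equation}
For $v=0$ we have $c=d=1$, so the choice of $\nu$ plays no role.

\begin{proposition}
\label{explicit}
Let $(u,v,w)$ be admissible. Then $\widehat U$ and $\widehat V$ are
unitary, and
$\cT_{\widehat\Theta(u,v,w)}(G)=\cF_{\widehat U,\widehat V}(G)$ for every
proper rational $G$.
\end{proposition}
\begin{proof}
Split $e,f$ into their coordinates $e_0,f_0$ along $u$ and their parts
$e_\perp,f_\perp$ orthogonal to $u$. Split $y,g$ in the same way along
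$\nu$. For $\widehat U,\widehat V$ the equations \eqref{network} become
$e_\perp=f_\perp$, $y_\perp=g_\perp$ and
\[
 \mat{e_0\\ x}=\frac1d\mat{\sigma&-wc\\ \overline wc&\sigma}\mat{s\\ f_0},
 \qquad
 \mat{y_0\\ zx}=\frac1d\mat{\sigma r&c\\ c&-\sigma r}\mat{s\\ g_0}.
\]
Both coefficient matrices are unitary, since
$\sigma^2+|w|^2c^2=\sigma^2r^2+c^2=d^2$. Hence $\widehat U$ and
$\widehat V$ are unitary. Inverting the two systems gives
$ds=\sigma e_0+wcx=\sigma ry_0+czx$. We eliminate $s$ between these two
expressions, between the two bottom rows, and between the two top rows:
\begin{align*}
 \sigma(e_0-ry_0)&=c\,(z-w)x,\\
 \sigma(f_0+\overline wrg_0)&=d\,(1-\overline wz)x,\\
 d\,(y_0-re_0)&=c\,(wrf_0+g_0).
\end{align*}
Removing $x$ from the first two relations, we arrive at
\[
 \frac1c\mat{1&-r\\ -r&1}\mat{e_0\\ y_0}
 =\mat{b_w&0\\ 0&1}\,\frac1d\mat{1&\overline wr\\ wr&1}\mat{f_0\\ g_0}.
\]
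By \eqref{halmos}, the three square matrices here, with their scalar
factors, represent $H(uv^*)^{-1}$, $S_{u,w}$ and $H(\overline wuv^*)$. All
three of these act as the identity on the orthogonal parts. Thus
\eqref{chaineq} holds with $\Theta=\widehat\Theta(u,v,w)$, and
Lemma~\ref{chain} applies.
\end{proof}

We can now prove the theorem of Hanzon, Olivi and Peeters.

\begin{theorem}
\label{main}
Let $\Theta$ be an elementary $J$-inner factor analytic on the closed unit
disk. Suppose that, for some unitary $U$ and $V$, the mappings $\cT_\Theta$
and $\cF_{U,V}$ agree on the lossless functions, or merely on the constant
unitary matrices. Then
\begin{equation}
\label{form}
 \Theta=\widehat\Theta(u,v,w)\mat{P&0\\ 0&Q}
\end{equation}
for an admissible triple $(u,v,w)$ and unitary $p\times p$ matrices $P,Q$.

Conversely, if $\Theta$ has the form \eqref{form}, then
$\cT_\Theta(G)=\cF_{U,V}(G)$ for every proper rational $G$, with the
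unitary matrices
\begin{equation}
\label{UV}
 U=\widehat U\mat{1&0\\ 0&P},\qquad V=\widehat V\mat{1&0\\ 0&Q}.
\end{equation}
\end{theorem}
\begin{proof}
Write $\Theta=\widehat\Theta M$ with
$\widehat\Theta=\widehat\Theta(u,v,w)$, as in Lemma~\ref{factor}. Let $X$
be unitary and let $Y=\cT_M(X)$, which is unitary by
Lemma~\ref{determinant}(i). The hypothesis and Proposition~\ref{explicit}
give
\[
 \cF_{U,V}(X)=\cT_\Theta(X)=\cT_{\widehat\Theta}(Y)
 =\cF_{\widehat U,\widehat V}(Y).
\]
In terms of the constant unitary matrices $F=V\diag(1,X)U^*$ and
$\widehat F=\widehat V\diag(1,Y)\widehat U^*$, this reads
\begin{equation}
\label{firstorder}
 F_1+\frac{F_2F_3}{z-F_4}
 =\widehat F_1+\frac{\widehat F_2\widehat F_3}{z-\widehat F_4}.
\end{equation}
The right-hand side does have a pole. Indeed,
$\widehat F_4=(wc^2-\sigma^2v^*Yu)/d^2$ has modulus less than one, because
\[
 d^2-|w|c^2-\sigma^2r=(1-|w|)(1-r)(1-|w|r)>0,
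\]
and then unitarity of $\widehat F$ makes both $\widehat F_2$ and
$\widehat F_3$ nonzero.

Comparing the values at infinity, the poles and the residues in
\eqref{firstorder}, we find $F_1=\widehat F_1$, $F_4=\widehat F_4$,
$F_2=\tau\widehat F_2$ and $F_3=\tau^{-1}\widehat F_3$ for some $\tau\neq0$.
So $F$ and $\widehat F$ are similar, through $\diag(I_p,\tau)$, and have
the same determinant:
\[
 \det(VU^*)\,\det X=\det(\widehat V\widehat U^*)\,\det\cT_M(X).
\]
This holds for every unitary $X$. By Lemma~\ref{determinant}(ii),
$M=\diag(P,Q)$ with $P$ and $Q$ unitary, which is \eqref{form}.

Conversely, let $\Theta$, $U$ and $V$ be given by \eqref{form} and
\eqref{UV}. Proposition~\ref{explicit} and the definitions give
\[
 \cT_\Theta(G)=\cT_{\widehat\Theta}(QGP^*)
 =\cF_{\widehat U,\widehat V}(QGP^*)=\cF_{U,V}(G)
\]
for every proper rational $G$.
\end{proof}

\noindent{\em Remark.~}%
That constant unitary matrices suffice to tell linear fractional
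transformations apart was already observed in \cite{HOP}, in the remark
following Lemma~4.3 there.

\medskip
\noindent{\em Remark.~}%
The hypothesis of \cite[Thm.~6.4]{HOP} is worded as analyticity inside the
unit disk. It refers to the factors of \cite[Sect.~5]{HOP}, whose pole lies
outside the closed disk, and it is used in that sense in the original
proof. A pole on the circle has to be excluded. In Theorem~\ref{companion}
below, the choice $U=V$ with $0<|k_U|<1$ yields an elementary factor $\Phi$
with $\cT_\Phi=\cF_{U,V}$ and a pole at $z=1$, and such a factor is not of
the form \eqref{form}.

\section{The mappings $\cF_{U,V}$ that are linear fractional}
\label{converse}

The original proof of Theorem~\ref{main} rests on the following result,
\cite[Thm.~6.1]{HOP}. We have not used it, but it also follows quickly from
the equations \eqref{network}.

\begin{theorem}
\label{companion}
Let
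\[
 U=\mat{\alpha_U&M_U\\ k_U&\beta_U^*},\qquad
 V=\mat{\alpha_V&M_V\\ k_V&\beta_V^*}
\]
be unitary $(p+1)\times(p+1)$ matrices, with $k_U,k_V$ scalar. There is a
$J$-inner function $\Phi$ with $\cT_\Phi=\cF_{U,V}$ on the lossless
functions if and only if $(k_U,k_V)\neq(0,0)$. One can then take
\begin{equation}
\label{Phi}
 \Phi(z)=\mat{M_U&0\\ 0&M_V}
 +\frac1{k_V-zk_U}\mat{\alpha_U\\ \alpha_V}\mat{z\beta_U^*&-\beta_V^*}.
\end{equation}
If $|k_U|=|k_V|=1$, then $M_U,M_V$ are unitary, $\Phi=\diag(M_U,M_V)$ and
$\cF_{U,V}(G)=M_VGM_U^*$. Otherwise \eqref{Phi} is an elementary factor,
with its pole at $k_V/k_U$ (at infinity if $k_U=0$).
\end{theorem}
\begin{proof}
Let $(k_U,k_V)\neq(0,0)$. Eliminating $x$ from the bottom rows of
\eqref{network} leaves
\[
 (k_V-zk_U)s=z\beta_U^*f-\beta_V^*g.
\]
So each pair $(f,g)$ extends to exactly one solution, and the top rows give
\eqref{chaineq} with $\Theta=\Phi$. By Lemma~\ref{chain},
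$\cT_\Phi=\cF_{U,V}$. The same elimination applies to $f,g\in\CC^p$ and a
number $z$ with $zk_U\neq k_V$. Taking norms in \eqref{network} then gives
\[
 \|e\|^2-\|y\|^2=\|f\|^2-\|g\|^2-(1-|z|^2)|x|^2,
\]
so $\Phi$ is $J$-inner.

We have $\|\alpha_U\|^2=\|\beta_U\|^2=1-|k_U|^2$, and likewise for $V$.
This settles the case $|k_U|=|k_V|=1$. In every other case the column in
\eqref{Phi} is nonzero. If $k_U=0$, then $\beta_U\neq0$, and $\Phi$ is a
polynomial of degree one with leading coefficient of rank one. If
$k_U\neq0$, the only possible pole is $k_V/k_U$. The row in \eqref{Phi}
does not vanish there, since $\beta_V=0$ would imply $|k_V|=1$ and
$\beta_U\neq0$. Hence $\Phi$ has McMillan degree one.

Finally let $k_U=k_V=0$. Then $\beta_U,\beta_V$ are unit vectors and
$M_V\beta_V=0$. Choose a unitary $X$ with $X\beta_U=\beta_V$, and let
$X'=(I_p-2\beta_V\beta_V^*)X$, a different unitary matrix. In \eqref{FUV}
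we now have
\[
 F_1=\alpha_V\alpha_U^*+M_VGM_U^*,\qquad F_2=M_VG\beta_U.
\]
Since $M_VX'=M_VX$, the choices $G=X$ and $G=X'$ give the same $F_1$, and
both give $F_2=0$. Thus $\cF_{U,V}(X)=\cF_{U,V}(X')$. A $J$-inner function
$\Phi$ is invertible as a rational matrix, so $\cT_\Phi$ is injective by
\eqref{graph} and cannot agree with $\cF_{U,V}$.
\end{proof}

\end{document}
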